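\documentclass[english,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{example}{Example}
\newtheorem{remrk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\er}{\mathord{?}}

\begin{document}

\title{An Interpolation Approach to Exponentially Many Decoding Attempts for Reed-Solomon Codes of Any Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-distortion theory describes how many errors-and-erasures decoding attempts a Reed-Solomon (RS) code needs, and the answer is typically exponential in the minimum distance $d$. This paper shows that the attempts need not be made one at a time. For all constants $C$ and $\varepsilon>0$, a list decoder is given that runs in time polynomial in the field size. Its failure probability exceeds by at most $2^{-Cd}$ that of the best set of $2^{Cd}$ attempts with distortion threshold $(1-\varepsilon)d$. This holds on every memoryless channel and uniformly in the code rate, with a random dither if the characteristic is at least $d$ and with random symbol labels in any characteristic. In large characteristic it follows from a worst-case decoder whose decoding region is given by the rate-distortion Lagrangian. For unmodified RS codes over $\F_{2^b}$ with BPSK on the AWGN channel, an expected $\beta d$ bit errors are corrected in randomized polynomial time for any constant $\beta$, provided that the rate is close enough to one.
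\end{abstract}

\section{Introduction}

Reed-Solomon (RS) codes are mostly used at high rates, where the minimum distance $d=N-K+1$ is much smaller than the length $N$. A standard way to exploit soft information there is to run an errors-and-erasures decoder many times, with different erasures and symbol choices at the unreliable positions \cite{Forney,Chase}.

Nguyen, Pfister and Narayanan \cite{NPN10,NPN11} observed that choosing $2^R$ such attempts is a lossy compression problem. The error pattern is the source, the set of attempts is the codebook, and an attempt succeeds when a certain distortion is below $d$. Rate-distortion (RD) theory and its error exponent then govern the trade-off between $R$ and the failure probability. This viewpoint is still used to design Chase decoders \cite{BDEPS}.

The RD converse counts attempts, however, and what one wants to know is the cost in time. Fast Chase decoders \cite{Wu12,SB} share work among attempts but remain exponential in $R$. The Koetter-Vardy decoder \cite{KV} runs in polynomial time, but its decoding condition charges a constant amount of redundancy for each unreliable symbol. Recently, Brakensiek, Chen, Putterman, Zhang and Zheng \cite{BCPZZ} introduced interpolation with hidden derivatives and list decoded RS codes over prime fields up to capacity. See also \cite{HKS}, and \cite{Jeronimo} for list recovery. These results concern constant rates. They give up $\gamma N$ positions, and the exponent of the running time grows as $\gamma\to0$, so they yield no polynomial-time decoder when $d=o(N)$. One cannot simply shorten the code at the reliable positions, because up to about $d/2$ errors may lie among them. In characteristic two there is a further obstacle, since worst-case lists can be superpolynomial \cite{GR,Zhu}.

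This leaves two questions. (i) Can the performance of $2^{O(d)}$ attempts be obtained in polynomial time, whatever the rate? (ii) Can this be done over binary extension fields? We answer both affirmatively, at the price of an arbitrarily small relative loss in the distortion threshold and under the assumptions below. Here $q$ is the field size.

\begin{itemize}
\item Suppose the characteristic is at least $d$. For any slope $\ln m$, one deterministic decoder finds, in time $q^{O(m\log^3m)}$, all codewords whose RD Lagrangian, plus a constant for each error at an unreliable position, is at most $d\ln m$ (Theorem \ref{thm:lag}). Hence Chase decoding with $2^{O(d)}$ patterns and threshold $(1-\varepsilon)d$ takes polynomial time in the worst case (Corollary \ref{cor:chase}).
\item On a memoryless channel with a dither, the same decoder matches \emph{every} set of $2^R$ attempts with threshold $d-\sigma$, up to an additive $2^{2-F}$ in failure probability, for $\log m=O(1+(R+F+d)/\sigma)$ (Theorem \ref{thm:rd}).
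\item In every characteristic, if the symbol labels are randomly permuted, a randomized polynomial-time decoder matches every set of $2^{Cd}$ attempts with threshold $(1-\varepsilon)d$, up to an additive $2^{-Cd}$ (Theorem \ref{thm:all}).
\item For RS codes over $\F_{2^b}$ with BPSK on the AWGN channel, no randomization at the transmitter is needed. For any constants $\beta$ and $C$, and all rates close enough to one, a channel producing $\beta d$ bit errors on average is decoded in polynomial time with block error probability at most $2^{-Cd}$ (Theorem \ref{thm:awgn}).
\end{itemize}

The method applies the hidden derivatives of \cite{BCPZZ} to the two polynomials that parametrize the solutions of the key equation. Their degrees do not depend on $N$. That parametrization is classical \cite{Fitz}, and Wu \cite{Wu08} used it for list decoding up to the Johnson radius. In large characteristic we finish with Kopparty's root finder \cite{Kopparty}. In small characteristic we replace root finding by a rank test. The idea that correct positions show up as linear dependencies under random noise goes back to Coppersmith and Sudan \cite{CS}.

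Section \ref{sec:multi} sets up multiple decoding and the key equation. Section \ref{sec:interp} develops the interpolation step. The two decoders are given in Section \ref{sec:comp}. Section \ref{sec:awgn} treats the AWGN channel and Section \ref{sec:concl} concludes.

\section{Multiple Errors-and-Erasures Decoding}\label{sec:multi}

Let $\F_q$ have characteristic $p$ and algebraic closure $\Omega$. Fix distinct $\alpha_1,\dots,\alpha_N\in\F_q$. A codeword is a polynomial $c$ of degree less than $K$, with symbols $c_i=c(\alpha_i)$. Arithmetic on probabilities is counted at unit cost.

A \emph{pattern} is a vector $z\in(\F_q\cup\{\er\})^N$, where $\er$ denotes an erasure. Following \cite{NPN10}, set
\[
\delta(x,x)=0,\qquad \delta(x,\er)=1,\qquad \delta(x,x')=2\quad(x'\in\F_q,\ x'\ne x),
\]
and $\delta(c,z)=\sum_i\delta(c_i,z_i)$. Thus $\delta(c,z)=2v+e$ when $z$ has $e$ erasures and $v$ errors. The attempt $z$ finds $c$ when $\delta(c,z)<d$.

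\begin{example}
A \emph{Chase set} is a product $\B=Z_1\times\dots\times Z_N$ of nonempty sets $Z_i\subseteq\F_q\cup\{\er\}$. Trying the two most likely symbols at each of the $R$ least reliable positions gives a Chase set of size $2^R$.
\end{example}

For probabilistic statements we use the source model of \cite{NPN10}, made exact as follows. The transmitter replaces $c_i$ by a label $\xi_i\in\F_q$, using a bijection known to the receiver. These bijections are independent across positions. They are either uniform translations (a \emph{dither}) or uniform permutations (\emph{random labels}). In both cases $\xi$ is uniform on $\F_q^N$.

Probabilities in this model are conditioned on the channel output, and $P_i$ denotes the resulting law of $\xi_i$. On a memoryless channel the $\xi_i$ are then independent. A set $\B$ of patterns of labels is chosen from the channel output, and its failure probability at threshold $D$ is
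\[
p_e(\B,D)=\Pr\Big(\min_{z\in\B}\delta(\xi,z)>D\Big).
\]
Relabeling preserves $\delta$, so we pass freely between labels and code symbols. A list decoder \emph{fails} if its list does not contain the transmitted codeword.

We need the following form of the key equation.

\begin{lemma}\label{lem:key}
Given a pattern $z$ with $e$ erasures, one can compute in polynomial time $U_1,U_2,V_1,V_2\in\F_q[X]$ and integers $t_1\le t_2$ with $t_1+t_2=d-e$ that have the following properties. Put
\[
\lambda_{\er}=(U_1,U_2),\qquad \lambda_x=(V_1-xU_1,\,V_2-xU_2)\quad(x\in\F_q).
\]
If $z$ has $v$ errors relative to a codeword $c$, there are $f,g\in\F_q[X]$ with
\begin{equation}\label{eq:key}
\deg f\le v-t_1,\qquad \deg g\le v-t_2,\qquad c=\frac{fV_1+gV_2}{fU_1+gU_2}.
\end{equation}
Moreover:
\begin{enumerate}
\item[(a)] If $z_i=\er$, the vectors $\lambda_x(\alpha_i)$, $x\in\F_q$, are nonzero and pairwise non-proportional, and $\lambda_{c_i}\cdot(f,g)$ vanishes at $\alpha_i$.
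\item[(b)] If $z_i\neq\er$, then $\lambda_x(\alpha_i)\ne0$ for all $x\ne z_i$, including $x=\er$. If also $c_i\ne z_i$, then $\lambda_{\er}\cdot(f,g)$ vanishes at $\alpha_i$, and $\lambda_{c_i}\cdot(f,g)$ vanishes there to order at least two.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Consider the $\F_q[X]$-module of pairs $(U,V)$ with $V(\alpha_i)=z_iU(\alpha_i)$ at all unerased positions. It has the basis $(1,Y),(0,\Pi)$, where $Y$ interpolates $z$ and $\Pi$ is the product of the $X-\alpha_i$ over these positions. Give $(U,V)$ the degree $\max(\deg U,\deg V-K+1)$. Let $(U_1,V_1),(U_2,V_2)$ be a reduced basis, with degrees $t_1\le t_2$. Then $t_1+t_2=\deg\Pi-K+1=d-e$.

If $\Lambda$ is the error locator, then $(\Lambda,\Lambda c)$ lies in the module and has degree $v$. Its coordinates $(f,g)$ in the reduced basis satisfy (\ref{eq:key}). Also $\lambda_{\er}\cdot(f,g)=\Lambda$ and $\lambda_x\cdot(f,g)=\Lambda\,(c-x)$, which gives the vanishing claims.

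At an erased position $\Pi(\alpha_i)\neq0$, so $(U_1,U_2)$ and $(V_1,V_2)$ are independent there. At an unerased position $\lambda_x(\alpha_i)=(z_i-x)\lambda_{\er}(\alpha_i)$, and $\lambda_{\er}(\alpha_i)\ne0$ because $(1,Y)$ is in the module.
\end{IEEEproof}

The two degree bounds in (\ref{eq:key}) add up to $\delta(c,z)-d$. If this is negative, then $g=0$ and $c=V_1/U_1$, which is one ordinary decoding attempt.

\section{Interpolation Approach}\label{sec:interp}

Let $f^{[j]}$ denote the $j$-th Hasse derivative, that is, the coefficient of $T^j$ in $f(X+T)$. Introduce variables $A_j,B_j$ for $j\ge0$, each of \emph{weight} $j+1$. For a polynomial $Q$ in $X$ and these variables, let $Q[f,g]$ be the result of substituting $A_j=f^{[j]}$ and $B_j=g^{[j]}$.

Let $\Gamma(w)$ be the number of monomials in the $A_j,B_j$ of weight at most $w$. It counts pairs of partitions, so $\ln\Gamma(w)=O(\sqrt w)$. Fix an integer $m\ge2$. Choose $W$ to maximize $\Gamma(w)\e^{-w/m}$, and put $h=\Gamma(W)$. Since $\Gamma(0)=1$ and $\Gamma(1)=3$, we have $1\le W=O(m^2)$ and $h=\e^{O(m)}$. By the choice of $W$,
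\begin{equation}\label{eq:growth}
\Gamma(W+a)\le \e^{a/m}h\qquad\text{for every integer }a.
\end{equation}
An \emph{interpolant} is a linear combination, with coefficients in $\Omega[X]$, of the $h$ monomials of weight at most $W$. Put
\[
s=\lceil m\ln(2mW)\rceil,\qquad L=\lfloor2s(1+\ln s)\rfloor .
\]
Call a monomial \emph{tame} if no single variable contributes more than $s$ to its weight. A tame monomial involves only indices $j<s$ and has total degree at most $L$.

\begin{lemma}\label{lem:mono}
Among the $h$ monomials, the average total degree in the $A_j$ is at most $m(\ln m+2)$, and likewise for the $B_j$. At most $h/m$ of the monomials are not tame.
\end{lemma}
\begin{IEEEproof}
Exactly $\Gamma(W-i(j+1))$ of the monomials are divisible by $A_j^i$. By (\ref{eq:growth}), the average degree is at most
\[
\sum_{j\ge1}\frac1{\e^{j/m}-1}\le m+\int_1^\infty\frac{dx}{\e^{x/m}-1}\le m+m\ln(m+1)\le m(\ln m+2).
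\]
At most $2W$ variables occur. Each contributes more than $s$ in at most $\Gamma(W-s)\le h/(2mW)$ monomials.
\end{IEEEproof}

Let $\alpha\in\F_q$ and $T=X-\alpha$. Let $\lambda\in\Omega[X]^2$ satisfy $\lambda(\alpha)\ne0$, and let $\kappa\in\{1,2\}$. An interpolant $Q$ satisfies the condition $\mathsf C(\alpha,\lambda,\kappa,\nu)$ if, for all $f,g\in\Omega[[T]]$,
\[
\lambda\cdot(f,g)\equiv0 \pmod{T^\kappa}\quad\Longrightarrow\quad Q[f,g]\equiv0\pmod{T^\nu}.
\]
This is a two-polynomial version of the local condition in \cite{BCPZZ}. It involves $Q$ only modulo $T^\nu$, so it has rank at most $\nu h$. The following bound is the one that produces the RD Lagrangian.

\begin{lemma}\label{lem:local}
The condition $\mathsf C(\alpha,\lambda,\kappa,\nu)$ is equivalent to at most
\[
21\,h\,m^{1-\kappa}\big(\e^{\nu/m}-1\big)
\]
homogeneous linear equations in the coefficients of $Q$. They are defined over $\F_q$ if $\lambda$ is.
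\end{lemma}
\begin{IEEEproof}
Complete $\lambda$ to an invertible $2\times2$ matrix of power series. This gives coordinates $\tilde f=\lambda\cdot(f,g)$ and $\tilde g$. Write $\tilde f=\sum_{j\ge\kappa}\tilde f_jT^j$ and $\tilde g=\sum_{j\ge0}\tilde g_jT^j$, where $\tilde f_j,\tilde g_j$ are indeterminates of weight $j+1$.

The coefficient of $T^a$ in $f^{[j]}$ or $g^{[j]}$ is a linear form in indeterminates of weight at most $j+1+a$. Hence the coefficient of $T^a$ in $Q[f,g]$ is a polynomial of weight at most $W+a$ that does not involve $\tilde f_0,\dots,\tilde f_{\kappa-1}$. Multiplying its possible monomials by powers less than $m$ of these missing variables gives distinct monomials of weight at most $W+a+3m$. By (\ref{eq:growth}), it therefore has at most $\e^3m^{-\kappa}\e^{a/m}h$ possible monomials.

The condition says that all their coefficients vanish for $a<\nu$. Finally, $\e^3<21$ and $\sum_{a<\nu}\e^{a/m}\le m(\e^{\nu/m}-1)$.
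\end{IEEEproof}

We will always have $\nu=O(m\log m)$, so the equations can be written down with $\e^{O(m)}$ operations per unknown. The next lemma is Kopparty's method \cite{Kopparty}, adapted to rational functions.

\begin{lemma}\label{lem:root}
Suppose $p>L$. Let $P\in\F_q[X,\Phi_0,\dots,\Phi_{s-1}]$ be nonzero, of degree at most $H$ in $X$ and total degree at most $L$ in the $\Phi_j$. Write $P[\varphi]$ for the result of substituting $\Phi_j=\varphi^{[j]}$. A list containing all $\varphi=f/g\in\F_q(X)$ with $\deg f,\deg g\le k$ and $P[\varphi]=0$ can be computed in time $(q+H+L+k)^{O(s(1+k/p))}$.
\end{lemma}
\begin{IEEEproof}
Put $P_0=P$. Obtain $P_{i+1}$ by differentiating $P_i$ with respect to the last variable $\Phi_j$ that it contains. Since $L<p$, this ends with a nonzero polynomial in $X$ alone. So for each solution there is an $i$ with $P_i[\varphi]=0$ and $P_{i+1}[\varphi]\ne0$.

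The polynomial $g^{sL}P_{i+1}[\varphi]$ has degree at most $H+sLk$. An extension field with more than $H+(sL+1)k$ elements therefore contains a point $\gamma$ with $g(\gamma)\neq0$ and $P_{i+1}[\varphi](\gamma)\ne0$. Try all $i$ and $\gamma$.

Write $\varphi=\sum_n\varphi_nT^n$ with $T=X-\gamma$, and let $\Phi_j$ be the last variable in $P_i$. For $n\ge1$, the coefficient of $T^n$ in $P_i[\varphi]$ is
\[
\binom{n+j}{j}P_{i+1}[\varphi](\gamma)\,\varphi_{n+j}+(\text{a polynomial in }\varphi_0,\dots,\varphi_{n+j-1}).
\]
The binomial coefficient vanishes in $\F_q$ for at most $j$ of any $p$ consecutive values of $n$. Thus $\varphi_0,\dots,\varphi_{2k}$ are determined after guessing $O(s(1+k/p))$ of them. Pad\'e approximation then recovers $\varphi$.
\end{IEEEproof}

Given integers $k_1,k_2\ge0$, the \emph{degree} of an interpolant will mean its weighted degree when $X$, $A_j$, $B_j$ have degrees $1$, $k_1$, $k_2$. It bounds $\deg Q[f,g]$ whenever $\deg f\le k_1$ and $\deg g\le k_2$.

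\section{Computing the List of Candidates}\label{sec:comp}

\subsection{Decoding by root finding}

Let $y\in\F_q^N$ be a word of hard decisions, and let $\pi_i$ be any distributions on $\F_q\cup\{\er\}$. In \cite{NPN10}, patterns would be sampled from $\prod_i\pi_i$. Here no patterns are sampled. Define
\[
\psi_i(x)=\sum_{z}\pi_i(z)\,m^{-\delta(x,z)},\qquad J(c)=-\sum_{i=1}^N\ln\psi_i(c_i).
\]
The quantity $J$ is the RD Lagrangian at slope $\ln m$. Its moment generating function is what the factored Arimoto algorithm of \cite{NPN10} minimizes, with $t=-\log_2m$. Call position $i$ \emph{active} if $\pi_i(y_i)<1$. Let $w(c)$ be the number of active positions with $c_i\ne y_i$.

\begin{thm}\label{thm:lag}
For every RS code and all $m$, $y$, $\pi$ as above, a deterministic algorithm outputs a list containing every codeword $c$ with
\begin{equation}\label{eq:region}
J(c)+18\,w(c)\le d\ln m .
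\end{equation}
Its running time is
\begin{equation}\label{eq:time}
q^{O\left((1+d/p)\,m\log^3m\right)},
\end{equation}
with an absolute implied constant.
\end{thm}
\begin{IEEEproof}
\emph{Step 1: Reduction.} Put $K_0=2\lceil sL/m\rceil=O(m\log^3m)$. If $m\ge N$ or $K_0\ge K$, list all codewords. Otherwise, guess the top $K_0$ coefficients of $c$ and subtract their contribution, shifting $y$ and $\pi$ accordingly. This preserves $J$ and $w$, and raises the minimum distance to $d'=d+K_0$.

Apply Lemma \ref{lem:key} to this smaller code with $z=y$, and guess the number $v$ of errors. The case $g=0$ gives the single candidate $V_1/U_1$. So assume $g\ne0$. Then $k_j=v-t_j\ge0$ for $j=1,2$, and $k=k_1+k_2=2v-d'$.

Write $w=w(c)$. Every term of $J$ is nonnegative, and an error at an inactive position contributes $2\ln m$. Hence (\ref{eq:region}) gives $2(v-w)\le d$, and so
\begin{equation}\label{eq:k}
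k\le 2w\le d\ln m .
\end{equation}
Guesses with $k>d\ln m$ are discarded.

\emph{Step 2: Interpolation.} Put
\[
\nu_i(\er)=\Big\lfloor m\ln\Big(1+\frac{m\,\pi_i(\er)}{100}\Big)\Big\rfloor,\qquad
\nu_i(x)=\Big\lfloor m\ln\Big(1+\frac{m^2\pi_i(x)}{100}\Big)\Big\rfloor .
\]
At each position impose $\mathsf C(\alpha_i,\lambda_{\er},1,\nu_i(\er))$, and impose $\mathsf C(\alpha_i,\lambda_x,2,\nu_i(x))$ for every $x\in\F_q\setminus\{y_i\}$. Let $\mu=\sum_i(1-\pi_i(y_i))$. By Lemma \ref{lem:local}, there are at most $hm\mu/4$ equations in total.

Allow tame monomials only, and degree at most
\[
H=\big\lfloor m\big(k(\ln m+5)+\mu/2\big)\big\rfloor .
\]
By Lemma \ref{lem:mono}, the number of unknowns is at least
\[
(H+1)h(1-1/m)-hkm(\ln m+2)>hm\mu/4 ,
\]
where we used $(m-1)(\ln m+5)\ge m(\ln m+2)$. So linear algebra gives a nonzero solution $Q$ over $\F_q$.

\emph{Step 3: Vanishing.} Let $r\in\Omega[X]$ have degree less than $s$. We claim that $Q[rf,rg]=0$. Its degree is at most $H+sL$.

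Consider an error at an active position $i$. By Lemma \ref{lem:key}(b), $Q[rf,rg]$ vanishes at $\alpha_i$ to order at least $\max(\nu_i(\er),\nu_i(c_i))$. Since $m^2\psi_i(c_i)\le m^2\pi_i(c_i)+m\pi_i(\er)+1$, this order is at least
\[
m\ln\frac{m^2\psi_i(c_i)}{300}-1\ge m\big(2\ln m+\ln\psi_i(c_i)-7\big).
\]
At an inactive error, $2\ln m+\ln\psi_i(c_i)=0$. Split $J(c)=J_{\rm err}+J_{\rm cor}$ according to whether $c_i\neq y_i$ or $c_i=y_i$. The number of zeros, with multiplicity, is then at least $m(2v\ln m-J_{\rm err}-7w)$.

At a correct position $\psi_i(y_i)\le1-(1-\pi_i(y_i))/2$. Hence $\mu/2\le J_{\rm cor}+w/2$. With (\ref{eq:k}), this gives
\[
H\le m\big((2v-d')\ln m+10w+J_{\rm cor}+w/2\big).
\]
The number of zeros therefore exceeds $H$ by at least
\[
m\big(d'\ln m-J(c)-18w\big)\ge mK_0\ln m>sL .
\]
This proves the claim.

\emph{Step 4: Root finding.} Substitute $A_j=\sum_{i\le j}\Phi_iB_{j-i}$ in $Q$. The result is nonzero, because the substitution is invertible when $B_0\ne0$. Let $P(X,\Phi)$ be a nonzero coefficient of it, viewed as a polynomial in the $B_j$.

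Put $\varphi=f/g$, so that $rf=\varphi\cdot rg$. At any $\gamma\in\Omega$ with $g(\gamma)\ne0$, the first $s$ Taylor coefficients of $rg$ take all possible values as $r$ varies. Step 3 and the Leibniz rule then give $P[\varphi](\gamma)=0$. Hence $P[\varphi]=0$.

If $p>L$, Lemma \ref{lem:root} finds $\varphi$, and (\ref{eq:key}) gives $c$. If $p\le L$, try all $q^{k+2}$ pairs $(f,g)$ instead. In that case $k\le(L\ln m)\,d/p$. Since $m<N\le q$, all steps fit within (\ref{eq:time}).
\end{IEEEproof}

\begin{cor}\label{cor:chase}
Let $\B$ be a Chase set of size $2^R$, and let $\sigma>0$. All codewords with $\min_{z\in\B}\delta(c,z)\le d-\sigma$ can be found in time (\ref{eq:time}) with $m=\max(2,\lceil\e^{19R/\sigma}\rceil)$. In particular, if $p\ge d$, $R\le Cd$ and $\sigma=\varepsilon d$, the time is $q^{O_{C,\varepsilon}(1)}$ for all $N$ and $K$.
\end{cor}
\begin{IEEEproof}
Puncture the positions with $Z_i=\{\er\}$. This lowers $d$ and all distortions equally, and if there are $d$ or more such positions there is nothing to find. Take $\pi_i$ uniform on $Z_i$ and $y_i\in Z_i\cap\F_q$. Then $w(c)\le R$, and the required codewords have $J(c)\le R\ln2+(d-\sigma)\ln m$.
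\end{IEEEproof}

The best sets of attempts need not be products. The next theorem shows that a single choice of $\pi$ competes with all of them. The use of the optimality conditions follows \cite{Kont}.

\begin{thm}\label{thm:rd}
Consider a memoryless channel with a dither or random labels. Let $R,F\ge0$, $\sigma>0$ and $\bar v=\min\{N,2(R+F+d)\}$. Let the integer $m\geq2$ satisfy
\[
\sigma\ln m\ge(R+F)\ln2+18\bar v .
\]
There is a list decoder with running time (\ref{eq:time}) whose failure probability is at most $p_e(\B,d-\sigma)+2^{2-F}$ for every set $\B$ of at most $2^R$ patterns.
\end{thm}
\begin{IEEEproof}
Let $y_i$ be a most likely label. Choose $\pi_i$ so that
\begin{equation}\label{eq:kkt}
\sum_xP_i(x)\,\frac{m^{-\delta(x,z)}}{\psi_i(x)}\le1+\frac1N\qquad\text{for all }z\in\F_q\cup\{\er\}.
\end{equation}
Such a $\pi_i$ can be found in polynomially many steps. If (\ref{eq:kkt}) fails at $z$, mix $\pi_i$ with the point mass at $z$, giving the latter weight $\theta=1/(2Nm^4)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, this raises $\sum_xP_i(x)\ln\psi_i(x)$ by at least $\theta/(2N)$. That sum always lies in $[-2\ln m,0]$.

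By (\ref{eq:kkt}) and independence, every pattern $z$ satisfies $\E[\e^{J(\xi)}m^{-\delta(\xi,z)}]\le\e$.

Let $v$ count the positions with $\xi_i\ne y_i$. Then $\E[(3/2)^v2^{-\delta(\xi,z)}]\le1$ as well. Indeed, the $i$-th factor is at most $1$ if $z_i\in\{y_i,\er\}$. Otherwise $P_i(z_i)\le1/2$, and the factor has mean at most $3/4+3/16$.

Apply Markov's inequality and a union bound over $\B$. Except with probability $(\e+1)2^{-F}$, all $z\in\B$ satisfy
\[
J(\xi)\le\delta(\xi,z)\ln m+(R+F)\ln2,\qquad v\le2\big(R+F+\delta(\xi,z)\big).
\]
If one of them has $\delta(\xi,z)\le d-\sigma$, then (\ref{eq:region}) holds and Theorem \ref{thm:lag} applies.
\end{IEEEproof}

\begin{remrk}
The dependence on $m$ in (\ref{eq:time}) is optimal up to logarithmic factors in the exponent. Take $N=q$ a large prime, $K=\lceil N/\ln N\rceil$, $\pi_i$ uniform on $\F_q$, and $m=\lceil\e^{20}N\rceil$. Then $J+18w\le N(\ln N+18)\le d\ln m$. So all $q^{\Omega(m/\log m)}$ codewords satisfy (\ref{eq:region}).
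\end{remrk}

\begin{remrk}\label{rem:two}
The polynomial bound of Corollary \ref{cor:chase} is false in characteristic two, by the subfield construction of \cite{GR}. For $N=q=2^b$ and $d=N/4$, the code contains all $2^{\Omega(b^2)}$ quadratic Boolean functions. They all belong to the Chase set $\{0,1\}^N$, which has $R=4d$. So the worst-case guarantee must be given up in small characteristic.
\end{remrk}

\subsection{Decoding by rank tests}

Fix constants $C\ge1$ and $0<\varepsilon<1$. The decoder is given a pattern $z^0$ whose set $S$ of erased positions has size at most $Cd$. For each $i\in S$ it is also given an ordered list of at most $C$ distinct candidates. A \emph{slot} is a place in one of these lists. The least distortion obtainable by filling erasures with candidates is
\[
\delta^*(c)=\delta(c,z^0)-|\{i\in S: c_i\text{ is listed at }i\}| .
\]

Regard $c$, $z^0$, the list lengths, and the slots that hold correct symbols as fixed. The lists at up to $\varepsilon d/8$ \emph{exceptional} positions may also be fixed arbitrarily. The remaining entries are wrong candidates. We call the input \emph{$\zeta$-diffuse} if each of these entries, conditioned on all the other entries, takes any given value with probability at most $\zeta$.

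In this subsection, set
\[
m=\lceil\e^{52C^2/\varepsilon}\rceil,\qquad \nu=\lfloor m\ln m\rfloor,\qquad G=\lfloor d/h\rfloor .
\]
Thus $m,\nu,W,h$ are constants. All $h$ monomials are now allowed.

Let $z$ be obtained from $z^0$ by filling some erasures, and let $\bar v$ be an integer. Apply Lemma \ref{lem:key} to $z$. Put $k_j=\bar v-t_j$ and $k=k_1+k_2$, and suppose that $k_2\ge0$. Number the slots at the positions still erased as $1,\dots,n$, so that $n\le C^2d$.

A \emph{configuration} $\omega$ assigns a nonzero vector $\omega_j\in\Omega^2$ to each slot. Let $E_\omega(H)$ be the $\Omega$-space of interpolants of degree at most $H$ that satisfy $\mathsf C(\alpha_i,\omega_j,1,\nu)$ for every slot $j$, where $i$ is the position of that slot. The \emph{actual} configuration $\omega^*$ assigns $\lambda_x(\alpha_i)$ to a slot that holds $x$ at position $i$.

For a constant vector $\omega_j=(\omega_{j1},\omega_{j2})$, the equations are obtained by writing $(f(\alpha_i),g(\alpha_i))=\theta\,(\omega_{j2},-\omega_{j1})$, with $\theta$ and all higher Taylor coefficients indeterminate. Hence $E_\omega(H)$ is the kernel of a matrix in which each row belongs to one slot $j$ and is homogeneous of degree at most $W$ in $\omega_j$. The rows of one slot have rank at most $\nu h$.

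Define
\[
\chi_j(H)=\min\{\dim E_\omega(H):\ \omega_1=\omega^*_1,\dots,\omega_j=\omega^*_j\}.
\]
Then $0\le\chi_j(H)-\chi_{j-1}(H)\le\nu h$. We say that slot $j$ is \emph{flagged at $H$} if $\chi_j(H)>\chi_{j-1}(H)$. The next two lemmas show that diffuse wrong candidates are rarely flagged, while a nearby codeword forces many flags.

\begin{lemma}\label{lem:few}
Given $z$, $\bar v$, $H$ and the entries of slots $1,\dots,j-1$, at most $W\nu h$ values of the entry in slot $j$ cause that slot to be flagged at $H$.
\end{lemma}
\begin{IEEEproof}
Take a configuration attaining $\chi_{j-1}(H)$ and a largest nonzero minor of its matrix. The minor uses at most $\nu h$ rows of slot $j$. With the other slots held fixed, it is a nonzero homogeneous polynomial of degree at most $W\nu h$ in $\omega_j$. It must vanish at $\omega_j^*$ if the slot is flagged. By Lemma \ref{lem:key}(a), distinct entries give non-proportional vectors.
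\end{IEEEproof}

\begin{lemma}\label{lem:many}
Assume $G\ge\max(\nu,W^2)$. Suppose that $z$ has at most $\bar v$ errors relative to a codeword $c$, and that $g\ne0$ in (\ref{eq:key}). Suppose also that $c_i$ is listed at $n_c\ge k+\varepsilon d/2$ of the erased positions. Then $\chi_n(H)\ge\chi_0(H)+G$ for some $H$ with $0\le H\le C\nu d$.
\end{lemma}
\begin{IEEEproof}
We use a standard consequence of the existence of reduced bases. If $\mathcal M$ is an $\Omega[X]$-module of interpolants and $\mathcal M(H)$ is its part of degree at most $H$, then
\begin{equation}\label{eq:rank}
\dim_\Omega\mathcal M(H)-\dim_\Omega\mathcal M(H-1)=\operatorname{rank}_{\Omega(X)}\mathcal M(H).
\end{equation}

\emph{Step 1: A range of constant rank.} Put $H_0=\lceil km(\ln m+2)+21mn\rceil$. By Lemmas \ref{lem:mono} and \ref{lem:local}, $E_\omega(H_0)\ne0$ for every $\omega$. Since $k\le n_c\le Cd$,
\begin{equation}\label{eq:gap}
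n_c\nu-H_0\ge md\Big(\frac\varepsilon2\ln m-25C^2\Big)>d .
\end{equation}
Let $\mathcal O$ be the set of configurations with $\dim E_\omega(H)=\chi_0(H)$ for all $H\le H_0+d$. It is Zariski open and dense. By (\ref{eq:rank}), the rank of $E_\omega(H)$ in this range is the same for all $\omega\in\mathcal O$.

This rank is nondecreasing in $H$ and lies between $1$ and $h$ on $[H_0,H_0+d]$. So it has a constant value $\rho$ on some subinterval $[H_1,H_1+G]$. For $\omega\in\mathcal O$, let $\mathcal U_\omega$ be the common $\Omega(X)$-span of $E_\omega(H_1)$ and $E_\omega(H_1+G)$.

\emph{Step 2: The span does not depend on $\omega$.} Suppose $\omega,\omega'\in\mathcal O$ differ in one slot, at position $i$. Then $(X-\alpha_i)^\nu E_\omega(H_1)\subseteq E_{\omega'}(H_1+G)$, so $\mathcal U_\omega=\mathcal U_{\omega'}$.

Any two points of $\mathcal O$ are joined by such steps within $\mathcal O$. Indeed, change each of them one slot at a time into a third configuration. Membership of each intermediate point in $\mathcal O$ is a nonempty open condition on the third configuration, so all these conditions can be met at once. Write $\mathcal U$ for the common span.

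\emph{Step 3: The map $Q\mapsto Q[f,g]$ is nonzero on $\mathcal U$.} Take $\omega\in\mathcal O$ and $0\ne Q\in E_\omega(H_1)$. For $r_1,r_2\in\Omega[X]$ of degree less than $W$, the Leibniz rule defines an interpolant $Q'$ with
\[
Q'[f',g']=Q[f'+r_1g',\,r_2g']\qquad\text{for all }f',g' .
\]
Since $k_1\ge k_2$, its degree is at most $H_1+W^2\le H_1+G$. It satisfies the conditions of the configuration
\[
\omega'_j=\big(\omega_{j1},\ \omega_{j1}r_1(\alpha_i)+\omega_{j2}r_2(\alpha_i)\big).
\]
For $(r_1,r_2)$ in a Zariski neighborhood of $(0,1)$ we have $\omega'\in\mathcal O$, and hence $Q'\in\mathcal U$.

Suppose the map vanished on $\mathcal U$. Then $Q[f+r_1g,r_2g]=0$ on this neighborhood, and therefore for all $r_1,r_2$. At any $\gamma$ with $g(\gamma)\ne0$, the first $W$ Taylor coefficients of the two arguments can be chosen freely. So $Q$ would vanish identically at $X=\gamma$ for infinitely many $\gamma$, contradicting $Q\ne0$.

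\emph{Step 4: Specialization.} The space $E_\omega(H_1+G)\cap\mathcal U$ is the kernel, on a fixed finite-dimensional space, of a matrix that is polynomial in $\omega$. Its dimension is $\chi_0(H_1+G)=\chi_0(H_1)+\rho G$ on the dense set $\mathcal O$. So its dimension is at least this large at $\omega^*$.

Let $Q\in E_{\omega^*}(H_1+G)$. By Lemma \ref{lem:key}(a), $Q[f,g]$ has at least $n_c\nu$ zeros, so it vanishes by (\ref{eq:gap}). By Step 3, $E_{\omega^*}(H_1+G)\cap\mathcal U$ thus has rank at most $\rho-1$. Applying (\ref{eq:rank}) $G$ times gives
\[
\chi_n(H_1)\ge\dim\big(E_{\omega^*}(H_1)\cap\mathcal U\big)\ge\chi_0(H_1)+\rho G-(\rho-1)G .
\]
Finally, $H_1<n_c\nu\le C\nu d$.
\end{IEEEproof}

\emph{Proposed algorithm:} Put $u=\lceil G/(C\nu h)\rceil$. For each $\bar v=0,\dots,d$, start from $z=z^0$ and proceed as follows.

\emph{Step 1:} Apply Lemma \ref{lem:key} to $z$. If $k_2<0$, go to Step 4.

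\emph{Step 2:} Look for $H\in[0,C\nu d]$ at which at least $u$ erased positions have a flagged slot. If there is none, go to Step 4.

\emph{Step 3:} Fill exactly $u$ of these positions, each with a flagged candidate, and return to Step 1.

\emph{Step 4:} Add $V_1/U_1$ to the output list if it is a codeword.

\begin{thm}\label{thm:rank}
For all $C\ge1$ and $0<\varepsilon<1$ there are $\zeta>0$ and a randomized algorithm, running in time polynomial in $N$ and $\log q$, with the following property. For every RS code over every finite field, if $\delta^*(c)\le(1-\varepsilon)d$ and the input is $\zeta$-diffuse, then the output list contains $c$ except with probability $2^{-Cd}$.
\end{thm}
\begin{IEEEproof}
If $G<\max(\nu,W^2)$, then $d$ is bounded, and we try all of the at most $(C+1)^{Cd}$ fillings. Otherwise we use the algorithm above. Then $u\ge d/(2C\nu h^2)$, so there is a bounded number of rounds for each $\bar v$.

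Each $\chi_j(H)$ is computed from the rank of a matrix of size $O(d)$, with random elements of an extension field substituted for the later slots. An extension of degree $O(d)$ suffices for all these ranks to be correct except with probability $2^{-Cd-1}$, by the Schwartz-Zippel lemma.

Let $z^0$ have $v_0$ errors, and consider the run with $\bar v=v_0+\lfloor\varepsilon d/4\rfloor$. A \emph{history} specifies, for each $i\in S$, either that $i$ is still erased or which slot was used to fill it. There are at most $(C+1)^{Cd}$ histories.

Fix a history and a value of $H$. Condition on the filled entries, which determine $z$. Expose the slots at the erased positions in order, and put $\theta=\varepsilon/(8C)$. By Lemma \ref{lem:few}, for $W\nu h\zeta\le1$, the probability that more than $\theta u$ wrong candidates at non-exceptional positions are flagged is at most
\[
2^{C^2d}(W\nu h\zeta)^{\theta u}.
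\]
For a small enough constant $\zeta$, the sum of these bounds over all histories and all $H\le C\nu d$ is at most $2^{-Cd-1}$.

Suppose none of these events occurs. The run then makes at most $\varepsilon d/8+\theta|S|\le\varepsilon d/4$ wrong fillings. So $z$ always has at most $\bar v$ errors. The number $e-n_c$ of erased positions at which $c_i$ is not listed never exceeds $\delta^*(c)-2v_0$. Since $k=2\bar v+e-d$,
\[
n_c-k=d-2\bar v-(e-n_c)\ge d-\delta^*(c)-\varepsilon d/2\ge\varepsilon d/2 .
\]
As long as $g\neq0$, we have $k_2\ge0$, and Lemma \ref{lem:many} gives an $H$ with at least $G/(\nu h)$ flagged slots. These lie at $u$ or more positions, so the run continues. It therefore reaches Step 4 with $g=0$, and then $c=V_1/U_1$.
\end{IEEEproof}

We now compare this decoder with arbitrary sets of attempts. Some channel memory can be allowed. Call the channel \emph{$M$-regular} if, for every channel output and all $i$, $x$ and earlier labels,
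\[
P_i(x)/M\le\Pr(\xi_i=x\mid\xi_1,\dots,\xi_{i-1})\le M P_i(x).
\]
Memoryless channels are $1$-regular.

\begin{thm}\label{thm:all}
Fix $C,M\ge1$ and $0<\varepsilon<1$. There is a randomized list decoder that, given the $P_i$, runs in time polynomial in $q$ and has the following property. For every RS code over every finite field, used with random labels on an $M$-regular channel, its failure probability is at most
\[
p_e\big(\B,(1-\varepsilon)d\big)+2^{-Cd}
\]
for every set $\B$ of at most $2^{Cd}$ patterns.
\end{thm}
\begin{IEEEproof}
Choose $\theta\ge2$ with $3\theta^{-\varepsilon/2}\le2^{-2C-1}$, and put $\tau=1/(2M\theta^2)$. Let $y_i$ be a most likely label, and let $S=\{i:P_i(y_i)<1-\tau\}$. Let $z^0$ erase $S$ and equal $y$ elsewhere. At $i\in S$, list the labels with $P_i(x)\ge\tau$.

For $i\in S$ and any $z_i$, the mean of $2^{-\delta(\xi_i,z_i)}$ given the earlier labels is at most $1-\tau/(2M)$. So any fixed pattern has distortion at most $d$ with probability at most $2^d\e^{-\tau|S|/(2M)}$. If $|S|>C'd$ for a large enough constant $C'\ge\max(C+1,1/\tau)$, then $p_e\ge1-2^{-Cd}$ and there is nothing to prove. Assume $|S|\le C'd$.

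Write $\delta^*(\xi)=\sum_i\delta_i^*(\xi_i)$. For a fixed pattern $z$, consider the factor
\[
\theta^{\,\delta_i^*(\xi_i)-\delta(\xi_i,z_i)}\,3^{-\delta(\xi_i,z_i)} .
\]
If $z_i$ equals $z_i^0$ or is listed, the factor is at most $1$. Otherwise it is at most $1/3$ outside an event of conditional probability at most $M\tau$, and at most $\theta^2$ on that event. The event is $\xi_i\ne y_i$ when $z_i=\er$, and $\xi_i=z_i$ when $z_i\in\F_q$. In all cases the conditional mean is at most $1$. Markov's inequality gives
\[
\Pr\big(\delta(\xi,z)\le(1-\varepsilon)d,\ \delta^*(\xi)>(1-\varepsilon/2)d\big)\le3^d\theta^{-\varepsilon d/2}\le2^{-2Cd-1}.
\]
Summing over $\B$, we get $\Pr(\delta^*(\xi)>(1-\varepsilon/2)d)\le p_e+2^{-Cd-1}$.

Now condition also on $c$, on $\xi$, and on the permutations outside $S$. The wrong candidates at $i\in S$ are then uniformly chosen distinct code symbols other than $c_i$, independently across positions. So the input is $1/(q-C')$-diffuse. For $q$ above a constant, apply Theorem \ref{thm:rank} with constants $C'$ and $\varepsilon/2$. For smaller $q$, list all codewords.
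\end{IEEEproof}

\begin{remrk}
In the language of \cite{NPN10}, suppose that $2^R$ attempts with $R\le Cd$ achieve the exponent $F\le Cd$ at distortion $(1-\varepsilon)d$. Theorem \ref{thm:all} then achieves the exponent $F-1$ in polynomial time. This is consistent with the RD converse, which applies only to decoders that make the attempts individually.
\end{remrk}

\section{The AWGN Channel}\label{sec:awgn}

The simulations in \cite{NPN10} send a high-rate RS code over $\F_{2^b}$ with BPSK on the AWGN channel. In that setting the channel itself supplies the randomness needed by Theorem \ref{thm:rank}, through the location of the unreliable bit within a symbol. No dither or relabeling is used in this section, and probabilities are over the noise and the decoder's coins.

\begin{thm}\label{thm:awgn}
For all $\beta>0$ and $C\ge1$ there are $\rho>0$ and a randomized decoder, running in time polynomial in $N$ and $b$, with the following property. Take any RS code over $\F_{2^b}$ with $2\le d\le\rho N$, and any basis of $\F_{2^b}$ over $\F_2$. Send any codeword with BPSK over an AWGN channel of known variance on which the expected number of hard-decision bit errors is at most $\beta d$. Then the block error probability is at most $2^{-Cd}$.
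\end{thm}
\begin{IEEEproof}
Scale the outputs to be $\pm a$ plus standard Gaussian noise, and let $\bar\Phi$ be the Gaussian tail function. Then $\bar\Phi(a)\le p_0:=\beta d/(Nb)$. We choose a large constant $\gamma$, then a large constant $C'\ge C+2$, and then a small $\rho$. A small $\rho$ forces both $a$ and $b\ge\log_2(2/\rho)$ to be large.

Call a bit \emph{weak} if its output has magnitude at most $\gamma/a$. A bit is wrong and not weak with probability $\bar\Phi(a+\gamma/a)\le\e^{-\gamma}p_0$. It is weak with probability at most $\bar\Phi(a-\gamma/a)\le2\e^\gamma p_0$, because $\bar\Phi(a-\gamma/a)/\bar\Phi(a)\to\e^\gamma$ as $a\to\infty$.

Let $S$ consist of the symbols with exactly one weak bit. At each $i\in S$, list the hard decision and then the symbol obtained by flipping the weak bit. Let $z^0$ erase $S$ and equal the hard decision elsewhere.

Call a symbol \emph{bad} if it has at least two weak bits, or a wrong bit that is not weak. The expected number of bad symbols is at most $(\beta\e^{-\gamma}+4\beta^2\e^{2\gamma}\rho)d$, and $\E|S|\le2\beta\e^\gamma d$. A binomial variable of mean $\mu$ exceeds $x>\mu$ with probability at most $(\e\mu/x)^x$. So, except with probability $2^{-Cd-1}$, there are at most $d/16$ bad symbols and $|S|\le C'd$. In that case $\delta^*(c)\le d/8$.

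Condition on $S$, on the set of bad symbols and their outputs, and on which other symbols of $S$ have a correct hard decision. At each symbol of $S$ that is not bad, the wrong candidate is $c_i$ plus a uniformly chosen basis element, independently across positions. Treat the bad symbols as exceptional. The input is then $1/b$-diffuse. Theorem \ref{thm:rank}, with constants $C'$ and $\varepsilon=1/2$, lists $c$ except with probability $2^{-Cd-2}$.

It remains to select $c$ from the list. Call a codeword \emph{consistent} if, at all but $d/16$ positions, it equals a listed candidate (on $S$) or the hard decision (off $S$). The codeword $c$ is consistent, and the decoder outputs a consistent member of its list.

Any other consistent codeword $c'$ differs from $c$ in at least $d$ positions. So it equals the wrong candidate at $7d/8$ or more symbols of $S$ that are not bad. Fix a set $I$ of $\lceil d/2\rceil$ such symbols, and a slot at every other position of $S$. There are at most $4^{C'd}$ choices. Given the entries outside $I$, at most one codeword is within distance $d/16$ of the resulting word outside $I$, because $2\lfloor d/16\rfloor+|I|<d$. It matches the wrong candidates on $I$ with probability at most $b^{-d/2}$. Hence $c'$ exists with probability at most $4^{C'd}b^{-d/2}\le2^{-Cd-2}$.
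\end{IEEEproof}

\begin{remrk}
For large $\beta$, multiple decoding needs exponentially many attempts on this channel. Let the expected number of bit errors be exactly $\beta d$, with $\beta\rho\le1/2$, and take $\gamma=1$ above. A bit is weak with probability at least $(1-1/\e)p_0$, so a symbol contains a weak bit with probability at least $\beta d/(2N)$. A weak bit has a log-likelihood ratio of magnitude at most $2$. Given the reliabilities, no error value at such a symbol has probability above $0.9$, so the mean of $2^{-\delta}$ there is at most $0.925$. Hence $2^R$ attempts, specified relative to the hard decisions and chosen from the reliabilities, succeed with probability at most $2^{R+d}\e^{-\beta d/27}$.
\end{remrk}

\section{Conclusion}\label{sec:concl}

The number of attempts required by RD theory is not a lower bound on decoding time. After an arbitrarily small relative loss in the threshold, the performance of $2^{O(d)}$ attempts is available in polynomial time at every code rate. This holds in the worst case for Chase sets in large characteristic, and for arbitrary sets of attempts on memoryless channels with random labels over every field. For BPSK at rates near one, polynomial-time soft decoding corrects any constant multiple of the minimum distance.

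These results are asymptotic. The constants are far too large for codes such as the $(255,239)$ code, and no practical gain is claimed. It remains open whether the loss in the threshold can be removed, and whether the number of errors in Theorem \ref{thm:awgn} can be raised to order $bd$, the number of parity bits, in polynomial time.

\end{document}
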